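\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{que}{Question}

\newcommand{\Ent}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\card}[1]{\left| #1 \right|}
\newcommand{\nashe}{\textsc{Nash} equilibrium}
\newcommand{\nashes}{\textsc{Nash} equilibria}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{A short proof of the 0--1 law for randomness\\ in finitely repeated games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit how much entropy is needed to play a \nashe{} of a finite game
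repeated \( n \) times, when actions are observed and each player's entropy is
measured along their worst history.
Arthaud (2023) characterized the games in which \( O(1) \) entropy suffices,
and showed that in all other games every equilibrium uses \( \Omega(n) \)
entropy in total.
We give a short, self-contained proof of this theorem, for any number of
players and arbitrary real payoffs.
The lower bound rests on one inequality about a single round: with payoffs in
\( [0,1] \), seeing the other players' actions in advance is worth at most the
entropy of the round.
This inequality replaces the original analysis of worst punishments, entropy
thresholds and subsequences of equilibria.
It also shows that the sign of the value of one matrix game determines which
of the two regimes occurs.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
We revisit the question of how much the players of a finitely repeated game
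must randomize in order to be in equilibrium.
They can always play a stage equilibrium afresh in each of the \( n \) rounds,
at a cost of \( O(n) \) bits of entropy.
Budinich and Fortnow~\cite{BF11} showed that a linear cost is unavoidable in
matching pennies.
Hub\'a\v{c}ek, Naor and Ullman~\cite{HNU16} extended this lower bound to a
larger class of games, and found another class in which a constant amount of
entropy is enough on the equilibrium path.
This leads to two questions.
\begin{que}\label{que:which}
Which games have repeated-game equilibria whose entropy stays bounded as
\( n \) grows?
\end{que}
\begin{que}\label{que:gap}
Can the entropy required be unbounded and yet sublinear?
\end{que}

Arthaud~\cite{Art23} answered Question~\ref{que:which} with an exact condition,
and Question~\ref{que:gap} in the negative.
That proof, the only one we know of, draws on a chain of intermediate results
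about punishments and about games with observable distributions.
Our purpose is to give a direct one.

\subsection{Our results}
We reprove the main theorem of~\cite{Art23} (Theorem~5.1 there) in full.
Throughout, the stage game is finite, realized actions are public, and entropy
means total entropy, which takes off-path histories into account
(Definition~\ref{defi:entropy}).

\begin{thm}[Informal version of Theorem~\ref{thm:main}]
Suppose some distribution over pure profiles pays each player at least their
pure minmax, and each player either best responds everywhere on its support or
averages more than their minmax in some equilibrium of some finite repetition.
Then the repeated games have \nashes{} of entropy \( O(1) \).
If there is no such distribution, all their \nashes{} have entropy
\( \Omega(n) \).
\end{thm}

The lower bound comes in a non-asymptotic form.
To a game \( G \) with payoffs in \( [0,1] \) we attach a matrix with one row
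per pure profile and one column per player.
If \( c(G) \) is its value as a zero-sum game, then every equilibrium of the
\( n \)-round game has entropy at least \( c(G) \, n \)
(Proposition~\ref{prop:deficit}), and constant entropy is possible exactly when
\( c(G) \leq 0 \).
We also recover the description in~\cite{Art23} of the limit payoffs of
low-entropy equilibria (Corollary~\ref{cor:payoffs}).
The only outside theorem of game theory that we use is that every finite game
has a mixed equilibrium~\cite{Nash51}.

\paragraph{Roadmap}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:general} gives the
formal statements.
Appendix~\ref{app:lemmas} proves three elementary lemmas.
Appendix~\ref{app:general} uses them to prove the sufficient condition and then
the necessary condition.

\subsection{Our techniques: guessing the other players' actions}
Most of the work in~\cite{Art23} goes into the necessary condition, where two
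facts about low-entropy equilibria are needed.
The first is that every player gets nearly their pure minmax.
It is obtained there by an induction on worst punishments, after which rounds
are sorted by an entropy threshold and the nearly pure ones are rounded
(Lemmas~C.7 and~C.8).
The second is that certain players best respond in every pure profile that is
played with positive limiting frequency.
This takes a second threshold argument and a limit, along a subsequence of
equilibria on which a partition of the players is constant (Theorems~E.1
and~F.1).
We get both facts from one observation.

\begin{lmm}[Informal version of Lemma~\ref{lmm:guess}]
Let payoffs lie in \( [0,1] \).
A player who responds to the actions sampled from a mixed profile earns at most
the entropy of that profile more than a player who best responds to the profile
itself.
\end{lmm}

Indeed, the second player can bet on the most likely outcome, and the entropy
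bounds the probability of losing the bet.
The first player can always get their pure minmax, so the second gets nearly as
much: this gives the first fact.
A player who is best responding to the mixed profile has little to regret once
the actions are revealed: this gives the second.
The error is linear in the entropy, so it adds up over rounds and no threshold
is needed.

We also choose the partition of the players in advance, from the game alone.
Call a player \emph{rewardable} if some equilibrium of some finite repetition
pays them more than their minmax on average.
With this partition, the condition of the theorem becomes one linear inequality
per player on a distribution over pure profiles.
The average play of an \( n \)-round equilibrium of entropy \( H \) satisfies
each inequality up to an error of \( H/n \).
Either the system has a solution, or every distribution violates it by a fixed
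positive amount.
This is the 0--1 law.

For the sufficient condition we keep the two-phase equilibrium of~\cite{Art23},
including its reversed schedule, its pure punishments in the first phase and
its concatenation of equilibria in the second.
We simplify the schedule.
Lemma~A.3 of~\cite{Art23} keeps each profile from falling behind its quota,
which calls for an argument about deadlines.
It is enough to keep each profile from running ahead of its quota, and a greedy
rule does this by construction.

\subsection{Further related work}
\paragraph{Finite-horizon folk theorems}
A long deterministic phase enforced by a short final reward is the scheme of
Beno\^{\i}t and Krishna~\cite{BK87}, which was applied to entropy
in~\cite{HNU16}.
Sorting players by whether the end of the game can reward them is central to
the folk theorems of Smith~\cite{Smi95} and Gonz\'alez-D\'{\i}az~\cite{Gon06}.
Our treatment of players who are not rewardable is a one-player version of a
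standard argument for games whose equilibria all pay the minmax; see
\cite[Proposition~155.1]{OR94}, \cite[Proposition~1]{HNU16} and
\cite[Proposition~C.5]{Art23}.

\paragraph{Exploiting players with little entropy}
Best responding round by round, and charging the resulting loss to the
opponent's entropy, is the method used for zero-sum games by Neyman and
Okada~\cite{NO00} and by Gossner and Vieille~\cite{GV02}.
Lemma~\ref{lmm:guess} is a simple estimate of this kind, based on the familiar
fact that min-entropy is at most \textsc{Shannon} entropy.
Our contribution is to observe that, once the partition is fixed, this one
estimate yields the whole necessary condition.

\paragraph{Deterministic schedules}
Tracking a distribution with a deterministic sequence is the chairman
assignment problem of Tijdeman~\cite{Tij80}; see also~\cite{AHMP09}, and
\cite{CNPTW05} for greedy rules.
Lemma~\ref{lmm:schedule} is a weak form of these known results, and we include
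its proof.
In discounted repeated games, Fudenberg and Maskin~\cite{FM91} similarly use
deterministic sequences to keep continuation payoffs near a target.

\section{Preliminaries}\label{sec:prelim}
The stage game \( G \) has players \( A = \{1, \ldots, m\} \), finite nonempty
action sets \( S_i \), and payoffs \( u_i \colon S \to [0,1] \), where
\( S = S_1 \times \cdots \times S_m \).
The range \( [0,1] \) is only a normalization, since positive affine changes of
payoffs preserve equilibria.
We write \( \Delta(S) \) for the set of distributions over \( S \), and
\( u(\gamma) = \sum_s \gamma_s u(s) \) for \( \gamma \in \Delta(S) \).
A mixed profile \( x = (x_1, \ldots, x_m) \) is identified with its product
distribution, so its base-\( 2 \) \textsc{Shannon} entropy satisfies
\( \Ent(x) = \sum_i \Ent(x_i) \).
For a pure or mixed profile \( x \), let
\[
	b_i(x) = \max_{a \in S_i} u_i(a, x_{-i}).
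\]
Then \( u_i(x) \leq b_i(x) \), and player~\( i \) \textbf{best responds} in
\( x \) when equality holds.

\begin{defi}
The \textbf{minmax} and the \textbf{pure minmax} of player~\( i \) are
respectively
\[
	\tilde{v}_i = \min_{x \text{ mixed}} b_i(x)
	\qquad \text{and} \qquad
	v_i = \min_{s \in S} b_i(s).
\]
A vector \( p \in \R^m \) is \textbf{purely individually rational} if
\( p_i \geq v_i \) for all \( i \).
It is a \textbf{feasible payoff profile supportable by} \( S' \subseteq S \) if
\( p = u(\gamma) \) for some \( \gamma \in \Delta(S) \) with support \( S' \).
\end{defi}

In the repeated game \( G^n \), where \( n \geq 1 \), a strategy profile
\( \sigma \) assigns a mixed profile \( \sigma(h) \) to each history
\( h \in S^k \) with \( 0 \leq k < n \).
We write \( h_k \) for the first \( k \) rounds of a history \( h \), so that
\( h_0 = \emptyset \).
A history is \textbf{on-path} if it has positive probability under
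\( \sigma \).
Let \( U_i(\sigma) \) be the expected sum of player~\( i \)'s payoffs over the
\( n \) rounds.
The profile \( \sigma \) is a \nashe{}, or simply an equilibrium, if no
player~\( i \) can raise \( U_i \) by changing only their own strategy.

\begin{defi}
The \textbf{surplus} of player~\( i \) in a profile \( \sigma \) of \( G^n \) is
\( w_i(\sigma) = U_i(\sigma) - n \tilde{v}_i \).
It is positive exactly when the player's average payoff exceeds their minmax.
\end{defi}

\begin{defi}[\cite{HNU16,Art23}]\label{defi:entropy}
The \textbf{entropy}, or \textbf{randomness}, of a profile \( \sigma \) of
\( G^n \) is
\[
	\Ent(\sigma) = \sum_{i \in A} \; \max_{h \in S^{n-1}} \;
	\sum_{k=0}^{n-1} \Ent(\sigma_i(h_k)).
\]
\end{defi}
In particular, every history \( h \in S^{n-1} \), on-path or not, satisfies
\begin{equation}\label{eq:path}
	\sum_{k=0}^{n-1} \Ent(\sigma(h_k)) \leq \Ent(\sigma).
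\end{equation}

\section{General case}\label{sec:general}
We first give a name to the condition of~\cite{Art23}.
\begin{defi}\label{defi:admissible}
A vector \( p \in \R^m \) is \textbf{admissible} if it is a purely individually
rational feasible payoff profile, supportable by some \( S' \subseteq S \), and
there are an integer \( n_0 \geq 1 \), an equilibrium \( \sigma_{n_0} \) of
\( G^{n_0} \) and a partition \( A = A_0 \cup A_1 \), with either part possibly
empty, such that
\begin{itemize}
	\item \( u_i(s) = b_i(s) \) for all \( i \in A_0 \) and \( s \in S' \);
	\item \( w_i(\sigma_{n_0}) > 0 \) for all \( i \in A_1 \).
\end{itemize}
\end{defi}

The statements of this section are proved in Appendix~\ref{app:general}.
\begin{thm}[{\cite[Theorem~5.1]{Art23}}]\label{thm:main}
The repeated games of a finite game \( G \) have \nashes{} of entropy
\( O(1) \) if and only if \( G \) has an admissible payoff profile.
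More precisely:
\begin{enumerate}
	\item\label{item:suff} If \( G \) has an admissible payoff profile, there
	is a constant \( L \) such that every \( G^n \) has an equilibrium that
	mixes only in the last \( L \) rounds, whatever the history.
	Its entropy is at most \( L \log_2 \card{S} \).
	\item\label{item:nec} Otherwise, there is a constant \( c > 0 \) such that
	\( \Ent(\sigma) \geq cn \) for every \( n \) and every equilibrium
	\( \sigma \) of \( G^n \).
\end{enumerate}
\end{thm}

\paragraph{The constant in the lower bound}
In part~\ref{item:nec} one can take \( c \) to be the value of the following
matrix game.
\begin{defi}
Player~\( i \) is \textbf{rewardable} if \( w_i(\sigma) > 0 \) for some
equilibrium \( \sigma \) of some \( G^n \).
The \textbf{deficit} of player~\( i \) at \( s \in S \) is
\[
	d_i(s) =
	\begin{cases}
		v_i - u_i(s) & \text{if \( i \) is rewardable,} \\
		b_i(s) - u_i(s) & \text{otherwise.}
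	\end{cases}
\]
For \( \gamma \in \Delta(S) \) put \( d_i(\gamma) = \sum_s \gamma_s d_i(s) \),
and define
\[
	c(G) = \min_{\gamma \in \Delta(S)} \; \max_{i \in A} \; d_i(\gamma).
\]
\end{defi}
The minimum is attained because \( \Delta(S) \) is compact.
The \textbf{average play} of a profile \( \sigma \) of \( G^n \) is the
distribution \( \gamma^\sigma \in \Delta(S) \) of the pure profile played under
\( \sigma \) in a uniformly random round.
Thus \( u(\gamma^\sigma) = U(\sigma)/n \).

\begin{prop}\label{prop:deficit}
Every equilibrium \( \sigma \) of \( G^n \) satisfies
\( d_i(\gamma^\sigma) \leq \Ent(\sigma)/n \) for all \( i \in A \).
Consequently, \( \Ent(\sigma) \geq c(G) \, n \).
\end{prop}

\begin{prop}\label{prop:admissible}
If \( \gamma \in \Delta(S) \) satisfies \( d_i(\gamma) \leq 0 \) for all
\( i \in A \), then \( u(\gamma) \) is admissible.
\end{prop}

Together with Theorem~\ref{thm:main}\ref{item:suff}, these propositions show
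that constant entropy is possible exactly when \( c(G) \leq 0 \).
Like admissibility, the number \( c(G) \) refers to equilibria of repetitions of
unspecified length, and we make no claim about computing it.

\paragraph{Asymptotically achievable payoffs}
The proof also gives the description of limit payoffs that accompanies the
theorem in~\cite{Art23}.
\begin{cor}\label{cor:payoffs}
If \( p \) is admissible, there are equilibria \( \sigma_n \) of \( G^n \) with
\( \Ent(\sigma_n) = O(1) \) and \( U(\sigma_n)/n \to p \).
Conversely, if equilibria \( \sigma_n \) of \( G^n \), given for infinitely many
\( n \), satisfy \( \Ent(\sigma_n)/n \to 0 \) and \( U(\sigma_n)/n \to p \),
then \( p \) is admissible.
\end{cor}

\newpage
\appendix
\section{Technical lemmas}\label{app:lemmas}

\begin{lmm}\label{lmm:guess}
For every mixed profile \( x \) and every player~\( i \),
\[
	\E_{s \sim x} \, b_i(s) \leq b_i(x) + \Ent(x).
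\]
\end{lmm}
\begin{proof}
Let \( \hat{s} \) be a most likely pure profile under \( x \), and let \( q \)
be its probability.
Then
\[
	\Ent(x) = \E_{s \sim x} [-\log_2 x(s)] \geq -\log_2 q \geq 1-q.
\]
Let \( a \in S_i \) be a best response to \( \hat{s}_{-i} \).
The difference \( b_i(s) - u_i(a, s_{-i}) \) is zero at \( s = \hat{s} \) and at
most \( 1 \) elsewhere.
Hence
\( \E_{s \sim x} \, b_i(s) \leq u_i(a, x_{-i}) + 1 - q \leq b_i(x) + \Ent(x) \).
\end{proof}

\begin{lmm}\label{lmm:schedule}
For every \( \gamma \in \Delta(S) \) there is a sequence \( y^1, y^2, \ldots \)
in the support of \( \gamma \) such that, for all \( k \geq 0 \) and
\( i \in A \),
\[
	\Bigl| \sum_{j=1}^k u_i(y^j) - k \, u_i(\gamma) \Bigr| \leq \card{S}.
\]
\end{lmm}
\begin{proof}
Given \( y^1, \ldots, y^k \), let \( y^{k+1} \) be any profile \( s \) in the
support that has appeared at most \( k \gamma_s \) times so far.
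One exists because the counts and the numbers \( k \gamma_s \) both sum to
\( k \) over the support.
By induction, each \( s \) appears at most \( k \gamma_s + 1 \) times among the
first \( k \) terms.
So \( \sum_{j \leq k} f(y^j) \leq k \sum_s \gamma_s f(s) + \card{S} \) for every
\( f \colon S \to [0,1] \).
Apply this to \( f = u_i \) and to \( f = 1 - u_i \).
\end{proof}

The last lemma collects three standard facts about equilibria.
\begin{lmm}\label{lmm:eq}
Let \( \sigma \) be an equilibrium of \( G^n \).
\begin{enumerate}
	\item\label{item:myopic} Every player~\( i \) has
	\( U_i(\sigma) \geq \min_{h \in S^{n-1}} \sum_{k=0}^{n-1}
	b_i(\sigma(h_k)) \).
	In particular,
	\begin{equation}\label{eq:surplus}
		w_i(\sigma) \geq b_i(\sigma(\emptyset)) - \tilde{v}_i \geq 0.
	\end{equation}
	\item\label{item:cont} If \( h \) is an on-path history of length
	\( k < n \), the continuation of \( \sigma \) after \( h \) is an
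	equilibrium of \( G^{n-k} \).
	\item\label{item:concat} Let \( \sigma' \) be an equilibrium of
	\( G^{n'} \).
	The concatenation, which plays \( \sigma \) and then plays \( \sigma' \)
	ignoring the first \( n \) rounds, is an equilibrium of \( G^{n+n'} \) with
	surpluses \( w_i(\sigma) + w_i(\sigma') \).
\end{enumerate}
\end{lmm}
\begin{proof}
\ref{item:myopic}
Player~\( i \) can deviate to a stage best response at every history.
This earns the expectation of \( \sum_k b_i(\sigma(h_k)) \) over the resulting
random history, which is at least the stated minimum.
Bounding each term with \( k \geq 1 \) below by \( \tilde{v}_i \)
gives~\eqref{eq:surplus}.

\ref{item:cont}
A profitable deviation from the continuation, adopted only once \( h \) has
occurred, would be profitable in \( G^n \), because \( h \) has positive
probability.

\ref{item:concat}
A deviating player~\( i \) expects at most \( U_i(\sigma) \) from the first
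\( n \) rounds.
Conditionally on any outcome of those rounds, they expect at most
\( U_i(\sigma') \) from the rest.
Conforming yields the sum of these two amounts.
\end{proof}

\section{General case proofs}\label{app:general}
\subsection{Sufficient condition}\label{app:suff}
\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{item:suff}]
Let \( p = u(\gamma) \) be admissible, where \( \gamma \) has support \( S' \)
and \( \sigma_{n_0}, A_0, A_1 \) are as in Definition~\ref{defi:admissible}.
By Lemma~\ref{lmm:eq}, concatenating enough copies of \( \sigma_{n_0} \) gives
an equilibrium \( \tau \) of some \( G^L \) such that
\[
	w_i(\tau) \geq 0 \quad \text{for } i \in A_0,
	\qquad
	w_i(\tau) \geq \card{S} + 1 \quad \text{for } i \in A_1.
\]
For \( n \leq L \), concatenate \( n \) copies of an equilibrium of \( G \).
For \( n = N + L \) with \( N \geq 1 \), take the sequence \( (y^j) \) given by
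Lemma~\ref{lmm:schedule} for \( \gamma \), and use the following profile.
\begin{itemize}
	\item In the first \( N \) rounds, play the schedule
	\( y^N, y^{N-1}, \ldots, y^1 \).
	If everybody has followed it, play \( \tau \) in the last \( L \) rounds.
	\item If the schedule has been broken, let \( i \) be the lowest-numbered
	player who broke it in the earliest such round.
	Whatever happens next, play a fixed pure profile \( s \) with
	\( b_i(s) = v_i \) through round \( N \), and a fixed mixed profile
	\( x \) with \( b_i(x) = \tilde{v}_i \) in the last \( L \) rounds.
\end{itemize}
Only the last \( L \) rounds involve mixing, so the entropy is at most
\( \sum_i L \log_2 \card{S_i} = L \log_2 \card{S} \).

To check that this is an equilibrium, it is enough to consider deterministic
deviations, since backward induction provides a deterministic best response.
A deviation that follows the whole schedule gains nothing, because \( \tau \) is
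an equilibrium.
Suppose instead that player~\( i \) first breaks the schedule when \( y^k \) is
due.
From that round on, they expect at most
\( b_i(y^k) + (k-1) v_i + L \tilde{v}_i \), whereas conforming yields
\( \sum_{j \leq k} u_i(y^j) + U_i(\tau) \).
Their gain is therefore at most
\[
	\bigl[ b_i(y^k) - u_i(y^k) \bigr]
	+ \sum_{j=1}^{k-1} \bigl[ v_i - u_i(y^j) \bigr]
	- w_i(\tau).
\]
If \( i \in A_0 \), then \( u_i(y^j) = b_i(y^j) \geq v_i \) for all \( j \) and
\( w_i(\tau) \geq 0 \), so the gain is at most zero.
If \( i \in A_1 \), the first bracket is at most \( 1 \), and the sum is at most
\( \card{S} \) by Lemma~\ref{lmm:schedule} and \( p_i \geq v_i \).
Since \( w_i(\tau) \geq \card{S} + 1 \), the gain is again at most zero.
\end{proof}

\subsection{Necessary condition}
\begin{proof}[Proof of Proposition~\ref{prop:deficit}]
Suppose first that \( i \) is rewardable, so that
\( n \, d_i(\gamma^\sigma) = n v_i - U_i(\sigma) \).
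Since \( b_i(s) \geq v_i \) for every pure profile \( s \),
Lemma~\ref{lmm:guess} gives \( b_i(x) \geq v_i - \Ent(x) \) for every mixed
profile \( x \).
Lemma~\ref{lmm:eq}\ref{item:myopic} and~\eqref{eq:path} then give
\( U_i(\sigma) \geq n v_i - \Ent(\sigma) \), as required.

Suppose now that \( i \) is not rewardable, and let \( h \) be an on-path
history of length less than \( n \).
The continuation after \( h \) is an equilibrium by
Lemma~\ref{lmm:eq}\ref{item:cont}, so the surplus of \( i \) in it is not
positive.
Applying~\eqref{eq:surplus} to this continuation shows that
\( b_i(\sigma(h)) \leq \tilde{v}_i \).
Let \( s^1, \ldots, s^n \) be the random play under \( \sigma \), and put
\( h_k = (s^1, \ldots, s^k) \).
Given \( h_k \), the profile \( s^{k+1} \) has distribution \( \sigma(h_k) \).
Using Lemma~\ref{lmm:guess}, then the bound just proved with~\eqref{eq:path},
and finally \( w_i(\sigma) \geq 0 \), we get
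\[
	\E \sum_{k=0}^{n-1} b_i(s^{k+1})
	\leq \E \sum_{k=0}^{n-1} \bigl[ b_i(\sigma(h_k)) + \Ent(\sigma(h_k)) \bigr]
	\leq n \tilde{v}_i + \Ent(\sigma)
	\leq U_i(\sigma) + \Ent(\sigma).
\]
The left-hand side minus \( U_i(\sigma) \) is \( n \, d_i(\gamma^\sigma) \).

In both cases \( d_i(\gamma^\sigma) \leq \Ent(\sigma)/n \), and so
\( c(G) \leq \max_i d_i(\gamma^\sigma) \leq \Ent(\sigma)/n \).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:admissible}]
Let \( S' \) be the support of \( \gamma \), let \( A_1 \) be the set of
rewardable players, and let \( A_0 = A \setminus A_1 \).
For \( i \in A_1 \), the hypothesis says that \( u_i(\gamma) \geq v_i \).
For \( i \in A_0 \), the function \( d_i = b_i - u_i \) is nonnegative on
\( S \), so the hypothesis forces it to vanish on \( S' \).
Thus \( u_i(s) = b_i(s) \geq v_i \) for all \( s \in S' \), and again
\( u_i(\gamma) \geq v_i \).

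To obtain \( \sigma_{n_0} \), start from an equilibrium of \( G \) and append,
for each \( i \in A_1 \), an equilibrium in which \( i \) has positive surplus.
By Lemma~\ref{lmm:eq}, the concatenation is an equilibrium, and the surpluses of
its parts are nonnegative and add up.
Hence \( w_i(\sigma_{n_0}) > 0 \) for all \( i \in A_1 \).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{item:nec}]
If \( c(G) \leq 0 \), Proposition~\ref{prop:admissible} applied to a minimizing
\( \gamma \) would give an admissible payoff profile.
So \( c(G) > 0 \), and Proposition~\ref{prop:deficit} gives the claim with
\( c = c(G) \).
\end{proof}

Parts~\ref{item:suff} and~\ref{item:nec} together give the equivalence stated in
Theorem~\ref{thm:main}.

\subsection{Asymptotically achievable payoffs}
\begin{proof}[Proof of Corollary~\ref{cor:payoffs}]
If \( p \) is admissible, Lemma~\ref{lmm:schedule} shows that the equilibria
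\( \sigma_n \) built in Appendix~\ref{app:suff} satisfy
\( |U_i(\sigma_n) - n p_i| \leq \card{S} + L \) for all \( i \).
For the converse, let \( \gamma \in \Delta(S) \) be a limit point of the average
plays \( \gamma^{\sigma_n} \).
Then \( u(\gamma) = p \), and \( d_i(\gamma) \leq 0 \) for all \( i \) by
Proposition~\ref{prop:deficit}.
By Proposition~\ref{prop:admissible}, \( p \) is admissible.
\end{proof}

\end{document}
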